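# A short rounding error analysis of randomized Gram-Schmidt with reorthogonalization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The RGS-L2 algorithm of Jang and Grigori orthogonalizes each column of an $n\times m$ matrix $W$ twice: first in a sketched inner product, then by one step of *classical* or *modified Gram-Schmidt* (CGS or MGS). We give a short proof of its stability. We assume the standard rounding model with unit round-off $\bar u$, a backward stable least squares solver, a sketching matrix of norm $O(\sqrt n)$ that is an $\epsilon$-embedding for the range of $W$, and that $n^{3/2}m^2\kappa(W)\bar u$ is small. The loss of orthogonality is then $O(nm\bar u)$ and the relative residual is $O(m^2\bar u)$, for every fixed $\epsilon<1$ with MGS and every fixed $\epsilon<1/\sqrt2$ with CGS. The powers of $n$ and $m$ improve on the original statement, and the proof avoids an incorrect estimate in the original argument. Some restriction on $\epsilon$ is necessary for CGS: at $\epsilon=0.99$ the rounding model permits a loss of orthogonality exponential in $m$.

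**Keywords:** Randomized Gram-Schmidt process, Reorthogonalization, Subspace embedding, Round-off error analysis

**MSC:** 65F25, 65G50, 68W20

## 1 Introduction

Random sketching replaces long vectors by short ones while roughly preserving the inner products within a subspace [3]. Balabanov and Grigori [2] built the *randomized Gram-Schmidt* (RGS) process on this principle. It returns a basis whose sketch is orthonormal; see [4] for a survey.

Jang and Grigori [1] obtain an $l_2$ orthonormal basis by following each sketched projection with one CGS or MGS step. The two variants are called RGS-L2C and RGS-L2M. Their main result [1, Theorems 3 and 4] states that both have a small residual, and lose orthogonality by at most $O(nm^{3/2})\bar u$ when $O(n^2m^3)\kappa(W)\bar u<1$. The admissible distortion $\epsilon$ of the sketch is left unspecified.

The only proof we know is the one in [1], which adapts the analysis of CGS with reorthogonalization [5]. Its estimates (4.9) and (4.22) assert that the first projection leaves a vector orthogonal to the previous ones up to round-off. A sketched projection does not do this, even in exact arithmetic (Section 4.4).

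In this paper, we use a different property of the first projection: the vectors it produces form a well conditioned basis. Let $T$ be the triangular matrix expressing that basis in terms of the computed factor $Q$, and let $E=Q^TQ-I$. Up to round-off, the analysis reduces to two observations.

- With CGS, $ET$ is lower triangular, so the symmetric matrix $M=T^TET$ is diagonal. Each diagonal entry is at most $\frac{\epsilon^2}{1-\epsilon^2}\|M\|$ in modulus, which forces $M$ to vanish if $\epsilon<1/\sqrt2$.
- With MGS, the strictly upper triangular part $N$ of $E$ satisfies $NT=0$, so $N$ vanishes.

The proof uses only textbook error bounds, and no lemma of [1], [2] or [5]. Table 1 summarizes the results.

| Variant | Distortion | Nonsingularity condition | Loss of orthogonality | Reference |
|---|---|---|---|---|
| Both | unspecified | $O(n^2m^3)\kappa(W)\bar u<1$ | $O(nm^{3/2})\bar u$ | stated in [1] |
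| RGS-L2C | $\epsilon<1/\sqrt2$ | $O(n^{3/2}m^2)\kappa(W)\bar u<1$ | $O(nm)\bar u$ | Theorem 1 |
| RGS-L2M | $\epsilon<1$ | $O(n^{3/2}m^2)\kappa(W)\bar u<1$ | $O(nm)\bar u$ | Theorem 2 |
| RGS-L2C | $\epsilon=0.99$ | $\kappa(W)=1$, $\bar u$ small | can reach $1.18^m\bar u/20$ | Proposition 2 |

Table 1: Results under assumptions (A1)–(A3) of Section 4. The constants in Theorems 1 and 2 depend on $\epsilon$.

The restriction $\epsilon<1/\sqrt2$ is not stated in [1], and Proposition 2 shows that it cannot simply be dropped. It covers the working range $\epsilon\le1/2$ of [2], and every $\epsilon$ that guarantees the coefficient bound $1.4$ used in [1, (4.15)].

Several ingredients are known. The relation for MGS is Björck's [7]. Sketching as a preconditioner for a second orthogonalization underlies randomized Cholesky QR [9]. Passing the embedding property from $W$ to $Q$ follows [2], and bounding the projected vector by the distance to singularity follows [5]. That CGS controls the off-diagonal Gram entries, but not the diagonal ones, goes back to [5] and its correction [6]. For this reason the $\kappa^2$ bound of [5] cannot be quoted for the second step. Yamamoto [8] relates the stability of CGS to Hadamard products. We have seen only the opening of that note, and claim no priority for the reduction to diagonal entries. Our contribution is to close this reduction with the angle bound supplied by the sketch.

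Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proofs and examples, and Section 5 concludes.

## 2 Preliminary

Throughout, $W=[\mathbf w_1,\dots,\mathbf w_m]\in\mathbb R^{n\times m}$ has full column rank, and $\Theta\in\mathbb R^{t\times n}$ with $m\le t\le n$. We write $\|\cdot\|$ for the $l_2$ norm, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa=\|W\|/\sigma_{\min}(W)$. The sketched product and norm are $(\mathbf x,\mathbf y)_\Theta=(\Theta\mathbf x)^T\Theta\mathbf y$ and $\|\mathbf x\|_\Theta=\|\Theta\mathbf x\|$.

**Definition 1.** *For $0<\epsilon<1$, $\Theta$ is an $\epsilon$-embedding for a subspace $V$ if*
$$(1-\epsilon)\|\mathbf x\|^2\le\|\mathbf x\|_\Theta^2\le(1+\epsilon)\|\mathbf x\|^2\qquad\text{for all }\mathbf x\in V.$$

This is equivalent to [1, Definition 1], since the norm of a symmetric bilinear form is attained on its diagonal. We need the following form of Wielandt's inequality [10, Section 7.4].

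**Proposition 1.** *If $\Theta$ is an $\epsilon$-embedding for $V$ and $\mathbf x,\mathbf y\in V$ satisfy $\mathbf x^T\mathbf y=0$, then $|(\mathbf x,\mathbf y)_\Theta|\le\epsilon\|\mathbf x\|_\Theta\|\mathbf y\|_\Theta$.*

*Proof.* We may assume $\|\mathbf x\|_\Theta=\|\mathbf y\|_\Theta=1$ and $g=(\mathbf x,\mathbf y)_\Theta\ge0$. Then
$$\frac{2+2g}{1+\epsilon}\le\|\mathbf x+\mathbf y\|^2=\|\mathbf x-\mathbf y\|^2\le\frac{2-2g}{1-\epsilon},$$
which gives $g\le\epsilon$. □

## 3 The RGS-L2 process

Let $Q_j=[\mathbf q_1,\dots,\mathbf q_j]$, let $W_j$ consist of the first $j$ columns of $W$, and let $R_j$ be the leading $j\times j$ block of $R$.

**Algorithm 1** (RGS-L2 [1, Algorithm 2]). For $j=1,\dots,m$:

1. Solve $\mathbf y_j=\arg\min_{\mathbf y}\|(\Theta Q_{j-1})\mathbf y-\Theta\mathbf w_j\|$.
2. Set $\mathbf u_j=\mathbf w_j-Q_{j-1}\mathbf y_j$.
3. Reorthogonalize in one of two ways.
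   - RGS-L2C: set $\mathbf z_j=Q_{j-1}^T\mathbf u_j$ and $\mathbf v_j=\mathbf u_j-Q_{j-1}\mathbf z_j$.
   - RGS-L2M: set $\mathbf v^{(0)}=\mathbf u_j$. For $i=1,\dots,j-1$, set $\mathbf z_j(i)=\mathbf q_i^T\mathbf v^{(i-1)}$ and $\mathbf v^{(i)}=\mathbf v^{(i-1)}-\mathbf z_j(i)\mathbf q_i$. Set $\mathbf v_j=\mathbf v^{(j-1)}$.
4. Set $R(1{:}j-1,j)=\mathbf y_j+\mathbf z_j$, $\;r_{jj}=\|\mathbf v_j\|$ and $\mathbf q_j=\mathbf v_j/r_{jj}$.

The output is $Q=Q_m$ and the upper triangular matrix $R$. If $\mathbf v_j=\mathbf 0$, we put $\mathbf q_j=\mathbf 0$ and say that the process breaks down. The proof will exclude this case.

## 4 Loss of orthogonality

From now on, the symbols of Algorithm 1 denote *computed* quantities. The expression $O(\alpha)$ stands for a scalar, vector or matrix of norm at most $C\alpha$, where $C$ depends only on $\epsilon$ and the constants in the following assumptions.

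- **(A1)** Each arithmetic operation and square root has relative error at most $\bar u$.
- **(A2)** $\Theta$ is an $\epsilon$-embedding for $\operatorname{range}(W)$, and $\|\Theta\|=O(\sqrt n)$.
- **(A3)** The computed sketch of $\mathbf x$ is $\Theta\mathbf x+O(n^{3/2}\bar u)\|\mathbf x\|$. The solver in Line 1 returns the exact solution of a problem whose matrix and right-hand side have relative normwise perturbations $O(nm^{3/2}\bar u)$.

These assumptions make the setting of [1] explicit. The norm bound in (A2) appears in [1, Proposition 1], and always holds for Rademacher and P-SRHT matrices, whose columns have unit length. Since $\operatorname{range}(W)$ is fixed, an $(\epsilon,\delta,m)$ oblivious embedding has the embedding property in (A2) with probability at least $1-\delta$. The sketching error in (A3) is weaker than the $O(\bar u)\|\mathbf x\|$ assumed in [1, (4.3)]. Householder QR meets the requirement on the solver [11, Theorem 20.3].

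For small $n\bar u$, (A1) gives the following standard bounds [11, Chapter 3], where $A$ has $k\le n$ columns:
$$\begin{aligned}fl(\mathbf x^T\mathbf y)&=\mathbf x^T\mathbf y+O(n\bar u)\|\mathbf x\|\|\mathbf y\|,\\ fl(\mathbf b-A\mathbf y)&=\mathbf b-A\mathbf y+O(k\bar u)(\|\mathbf b\|+\|A\|_F\|\mathbf y\|).\end{aligned}\tag{4.1}$$
Likewise, if $\mathbf v_j\ne\mathbf 0$,
$$r_{jj}\mathbf q_j=\mathbf v_j+O(\bar u)\|\mathbf v_j\|,\qquad\|\mathbf q_j\|^2=1+O(n\bar u).\tag{4.2}$$

### 4.1 Estimates common to both variants

Put
$$\eta=n^{3/2}m^2\kappa\bar u,\qquad E_j=Q_j^TQ_j-I_j,\qquad\mathbf h_j=\begin{bmatrix}\mathbf z_j\\r_{jj}\end{bmatrix},\qquad\mathbf x_j=Q_j\mathbf h_j,$$
and let $N_j$ be the strictly upper triangular part of $E_j$. We assume that $\eta$ is below a sufficiently small constant. The induction hypothesis is

$(H_j)$: *$\|E_j\|\le\sqrt\eta$, and $\Theta$ is an $(\epsilon+\sqrt\eta)$-embedding for $\operatorname{range}(Q_j)$.*

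The statement $(H_0)$ is empty. Also, $(H_j)$ implies $(H_k)$ for $k\le j$, and it excludes a breakdown up to step $j$.

**Lemma 1** (The $l_2$ step). *Assume $(H_{j-1})$. Then $\mathbf x_j=\mathbf u_j+O(m^{3/2}\bar u)\|\mathbf u_j\|$ and $\mathbf h_j=O(\|\mathbf u_j\|)$. Moreover,*
$$\text{RGS-L2C:}\qquad Q_{j-1}^T\mathbf x_j-\mathbf z_j=O(n\sqrt m\,\bar u)\|\mathbf u_j\|,\tag{4.3}$$
$$\text{RGS-L2M:}\qquad N_j\mathbf h_j=O(n\sqrt m\,\bar u)\|\mathbf u_j\|.\tag{4.4}$$

*Proof.* By homogeneity, take $\|\mathbf u_j\|=1$. For CGS, (4.1) gives
$$\mathbf z_j=Q_{j-1}^T\mathbf u_j+O(n\sqrt m\,\bar u)=O(1),\qquad\mathbf v_j=\mathbf u_j-Q_{j-1}\mathbf z_j+O(m^{3/2}\bar u).$$
The claims follow from (4.2) and $m\le n$.

For MGS, (4.1) and (4.2) show that $\mathbf v^{(i)}$ is the orthogonal projection of $\mathbf v^{(i-1)}$ onto $\mathbf q_i^\perp$, up to $O(n\bar u)\|\mathbf v^{(i-1)}\|$. Since $nm\bar u$ is small, $\mathbf v^{(i)}=O(1)$ and $\mathbf q_i^T\mathbf v^{(i)}=O(n\bar u)$. Each later subtraction, and the final division, commits an error $O(\bar u)$. Hence
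$$\mathbf v^{(i)}=\sum_{k=i+1}^{j}\mathbf h_j(k)\,\mathbf q_k+O(m\bar u),\qquad0\le i<j.$$
The case $i=0$ is the claim on $\mathbf x_j$. It gives $Q_{j-1}\mathbf z_j=\mathbf x_j-r_{jj}\mathbf q_j=O(1)$, so $\mathbf h_j=O(1)$. For $i\ge1$, multiplication by $\mathbf q_i^T$ shows that entry $i$ of $N_j\mathbf h_j$ is $O(n\bar u)$. The last entry is zero. □

**Lemma 2** (The sketched step). *Assume $(H_{j-1})$. Then:*

(a) *$Q_jR_j=W_j+O(m^2\bar u)\|W\|$;*

(b) *$r_{jj}\ne0$, and $\Theta$ is an $(\epsilon+O(\eta))$-embedding for $\operatorname{range}(Q_j)$;*

(c) *$(\mathbf p,\mathbf x_k)_\Theta=O(\eta/m)\|\mathbf p\|_\Theta\|\mathbf x_k\|_\Theta$ for all $k\le j$ and $\mathbf p\in\operatorname{range}(Q_{k-1})$.*

*Proof.* (a) Fix $k\le j$ and put $\lambda=n^{3/2}m\bar u$. By $(H_{k-1})$, the singular values of $S=\Theta Q_{k-1}$ lie between two positive constants. By (A3), $\mathbf y_k$ is the exact least squares solution for some
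$$\tilde S=S+O(\lambda),\qquad\tilde{\mathbf b}=\Theta\mathbf w_k+O(\lambda)\|\mathbf w_k\|.$$
Thus $\mathbf y_k=O(\|\mathbf w_k\|)$. By (4.1) and Lemma 1, $\mathbf u_k$ and $\mathbf h_k$ are also $O(\|\mathbf w_k\|)$, and
$$\mathbf x_k=\mathbf w_k-Q_{k-1}\mathbf y_k+O(m^{3/2}\bar u)\|\mathbf w_k\|.\tag{4.5}$$
Column $k$ of $W':=Q_jR_j$ equals $Q_{k-1}\mathbf y_k+\mathbf x_k+O(\bar u)\|\mathbf w_k\|$. Summing the squared column errors gives (a).

(b) By (a) and $\|\Theta\|=O(\sqrt n)$, every $\mathbf a\in\mathbb R^j$ satisfies
$$W'\mathbf a=W_j\mathbf a+O(\eta)\|W_j\mathbf a\|,\qquad\Theta W'\mathbf a=\Theta W_j\mathbf a+O(\eta)\|W_j\mathbf a\|.$$
Hence $\sigma_{\min}(W')\ge\sigma_{\min}(W)/2$, so $R_j$ is invertible. The embedding property passes from $\operatorname{range}(W_j)$ to $\operatorname{range}(W')=\operatorname{range}(Q_j)$ with a loss $O(\eta)$.

(c) The vector $\mathbf x_k$ is column $k$ of $W'$ plus a combination of the earlier columns. Therefore $\|\mathbf x_k\|\ge\sigma_{\min}(W')\ge\|\mathbf w_k\|/(2\kappa)$. By (4.5),
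$$\Theta\mathbf x_k=\tilde{\mathbf b}-\tilde S\mathbf y_k+O(\lambda)\|\mathbf w_k\|.$$
The normal equations $\tilde S^T(\tilde{\mathbf b}-\tilde S\mathbf y_k)=\mathbf 0$ now give $S^T\Theta\mathbf x_k=O(\lambda)\|\mathbf w_k\|=O(\eta/m)\|\mathbf x_k\|$. This implies (c), by (b) and the lower bound on the singular values of $S$. □

Let $T$ be the $j\times j$ upper triangular matrix whose column $k$ is $\mathbf h_k/\|\mathbf x_k\|_\Theta$, padded with zeros. The columns of $Q_jT$ are the vectors $\mathbf x_k/\|\mathbf x_k\|_\Theta$. By Lemma 2(c), their sketched Gram matrix is $I+O(\eta)$. Hence
$$\|Q_jT\mathbf a\|_\Theta=(1+O(\eta))\|\mathbf a\|\quad\text{for all }\mathbf a,\qquad\|T^{-1}\|=O(1),\qquad\|T\|=O(1).\tag{4.6}$$
The second bound follows from the first and $\|Q_j\|\le\|Q_{j-1}\|+\|\mathbf q_j\|=O(1)$. For the third, the first $j-1$ columns of $T$ form a matrix of norm $O(1)$ because $\|Q_{j-1}^\dagger\|=O(1)$. The last column is $O(1)$ by Lemma 1, as $\|\mathbf u_k\|$ and $\|\mathbf x_k\|_\Theta$ agree up to constant factors for every $k\le j$.

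It remains to prove, for each variant, that
$$(H_{j-1})\quad\Longrightarrow\quad\|E_j\|=O(nm\bar u).\tag{4.7}$$
Indeed, $nm\bar u\le\eta$, and $O(\eta)\le\sqrt\eta$ for small $\eta$. So (4.7) and Lemma 2(b) give $(H_j)$. Only $(H_j)$ is passed to the next step, so no constant depends on $j$. At $j=m$, Lemma 2(a) and (4.7) are the desired bounds.

### 4.2 Analysis of RGS-L2C

**Theorem 1.** *Assume (A1)–(A3) with $\epsilon<1/\sqrt2$. There are constants $\eta_0,C>0$, depending only on $\epsilon$ and the constants in these assumptions, with the following property. If $n^{3/2}m^2\kappa(W)\bar u\le\eta_0$, then RGS-L2C does not break down, and*
$$\|W-QR\|\le Cm^2\bar u\|W\|,\qquad\|I_m-Q^TQ\|\le Cnm\bar u.\tag{4.8}$$

*Proof.* We prove (4.7). Write $E=E_j$ and $M=T^TET$, and let $G$ be the strictly upper triangular part of $ET$. The first $k-1$ entries of column $k$ of $G$ form the vector $(Q_{k-1}^T\mathbf x_k-\mathbf z_k)/\|\mathbf x_k\|_\Theta$. So (4.3) gives $\|G\|_F=O(nm\bar u)$.

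*Off-diagonal entries.* The matrix $M-T^TG=T^T(ET-G)$ is a product of lower triangular matrices. Thus $M$ and $T^TG$ have the same strictly upper triangular part. Since $M$ is symmetric and $\|T\|=O(1)$,
$$\|M\|\le\max_k|M_{kk}|+O(nm\bar u).\tag{4.9}$$

*Diagonal entries.* Write column $k$ of $T$ as $\mathbf c+\tau\mathbf e_k$, where $\mathbf c$ is supported on the first $k-1$ coordinates. Then $\mathbf c^TET\mathbf e_k=\mathbf c^TG\mathbf e_k$. Expanding $\tau^2E_{kk}=(T\mathbf e_k-\mathbf c)^TE(T\mathbf e_k-\mathbf c)$ and using $E_{kk}=O(n\bar u)$ gives
$$M_{kk}=\tau^2E_{kk}+2\mathbf c^TG\mathbf e_k-\mathbf c^TE\mathbf c=-\mathbf a^TM\mathbf a+O(nm\bar u),\qquad\mathbf a:=T^{-1}\mathbf c.\tag{4.10}$$

To bound $\|\mathbf a\|$, put $\mathbf x=\mathbf x_k/\|\mathbf x_k\|_\Theta$. Let $\mathbf p$ be its orthogonal projection onto $\operatorname{range}(Q_{k-1})$, and let $s=\|\mathbf p\|_\Theta=O(1)$. The matrix $Q_{k-1}Q_{k-1}^T$ is within $\|E_{k-1}\|\le\sqrt\eta$ of this projector. So (4.3) gives $Q_j\mathbf c=\mathbf p+O(\sqrt\eta)$, and (4.6) with Lemma 2(b) gives $\|\mathbf a\|=s+O(\sqrt\eta)$. By Lemma 2(c),
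$$(\mathbf p,\mathbf p-\mathbf x)_\Theta=s^2+O(\eta)s,\qquad\|\mathbf p-\mathbf x\|_\Theta^2=1+s^2+O(\eta).$$
The vectors $\mathbf p$ and $\mathbf p-\mathbf x$ are orthogonal and lie in $\operatorname{range}(Q_j)$. Proposition 1 therefore yields $s\le\epsilon\sqrt{1+s^2}+O(\eta)$, and so $s^2\le\epsilon^2/(1-\epsilon^2)+O(\eta)$.

Combining this with (4.9) and (4.10),
$$\|M\|\le\Big(\frac{\epsilon^2}{1-\epsilon^2}+O(\sqrt\eta)\Big)\|M\|+O(nm\bar u).$$
For $\epsilon<1/\sqrt2$ and small $\eta_0$, the factor in parentheses is at most a constant below $1$. Hence $\|M\|=O(nm\bar u)$, and $\|E\|\le\|T^{-1}\|^2\|M\|=O(nm\bar u)$. □

### 4.3 Analysis of RGS-L2M

**Theorem 2.** *For RGS-L2M, the statement of Theorem 1 holds for every $\epsilon<1$.*

*Proof.* Column $k$ of $N_jT$ is $N_k\mathbf h_k/\|\mathbf x_k\|_\Theta$, padded with zeros. So (4.4) gives $\|N_jT\|_F=O(nm\bar u)$. By (4.2) and (4.6),
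$$\|E_j\|\le2\|N_jT\|\|T^{-1}\|+O(n\bar u)=O(nm\bar u),$$
which is (4.7). □

Since $m\le n$, these theorems give the bounds of [1, Theorems 3 and 4] in the stated ranges of $\epsilon$, with the nonsingularity polynomial $n^2m^3/\eta_0$.

### 4.4 Examples

This subsection explains the hypotheses and is not needed for the proofs above.

**The sketched projection is not $l_2$ orthogonal.** Work in exact arithmetic in two coordinates, with $\mu=\sqrt{1-\epsilon^2}$ and
$$W=\begin{bmatrix}1&\mu\\0&\epsilon\end{bmatrix},\qquad\Theta^T\Theta=\begin{bmatrix}1-\epsilon^2&\epsilon\mu\\\epsilon\mu&1+\epsilon^2\end{bmatrix}.$$
The eigenvalues of $\Theta^T\Theta$ are $1\pm\epsilon$. We find $\mathbf y_2=1/\mu$ and $\mathbf q_1^T\mathbf u_2=-\epsilon^2/\mu$. This contradicts [1, (4.9) and (4.22)], according to which $\mathbf q_1^T\mathbf u_2=O(\bar u)$. It also shows that an $\epsilon$-embedding can guarantee $\|\mathbf y_j\|\le1.4\|\mathbf w_j\|$ only if $\epsilon<1/\sqrt2$.

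**Large distortion can destabilize RGS-L2C.**

**Proposition 2.** *For all $n\ge m$, there are $W$ with $\kappa(W)=1$ and a $0.99$-embedding $\Theta$ for $\operatorname{range}(W)$ with $\|\Theta\|<2$ such that the following holds. For all sufficiently small $\bar u$, some execution of RGS-L2C allowed by (A1) and (A3) has $\|I_m-Q^TQ\|\ge1.18^m\bar u/20$.*

*Proof.* Let $J$ be the $m\times m$ upper shift matrix, and put
$$\alpha=9/16,\qquad L=(I+\alpha J)^2,\qquad W=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad\Theta=\alpha\,[L,\;0].$$
The singular values of $L$ lie in $[(1-\alpha)^2,(1+\alpha)^2]$. Their squares, multiplied by $\alpha^2$, lie in $[0.01,1.99]$, as required.

Let every operation be exact, except that the first normalization returns $\mathbf q_1=(1+\delta)\mathbf e_1$. Then $\operatorname{range}(Q_k)=\operatorname{range}(W_k)$ and $\mathbf u_k=WL^{-1}\mathbf e_k$ for all $k$, and all quantities are smooth in $\delta$ near $0$. Form $T$ from the unscaled columns $\mathbf h_k$. At $\delta=0$ we have $T=L^{-1}$ and $E=0$. For every small $\delta$ we have $G=0$, so $M=T^TET$ is diagonal.

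Differentiating at $\delta=0$ gives $E'=L^T\operatorname{diag}(d_1,\dots,d_m)L$, where $d_k=M'_{kk}$. Since $E_{11}=2\delta+\delta^2$ and $E_{kk}=0$ for $k\ge2$, comparing diagonals yields
$$d_0:=0,\qquad d_1=2,\qquad d_k+4\alpha^2d_{k-1}+\alpha^4d_{k-2}=0\quad(k\ge2).$$
The characteristic roots $\mu_\pm=-(2\pm\sqrt3)\alpha^2$ are both negative, and $|\mu_+|>1.18$. Therefore
$$|d_m|=2\sum_{i=0}^{m-1}|\mu_+|^i|\mu_-|^{m-1-i}\ge2\cdot1.18^{m-1}.$$
It follows that $\|E'\|\ge(1-\alpha)^4|d_m|>1.18^m/20$. Take $\delta=\bar u$ sufficiently small. □

**Remark** (The residual bound). In [1], the residual bound is stated before the condition on $\kappa(W)$, and its proof imports the estimate $\mathbf y_j=O(\|\mathbf w_j\|)$. Given that estimate, small $nm\bar u$ and no breakdown, no condition on $\kappa(W)$ or $\epsilon$ is needed. Indeed, (4.2) gives $\mathbf u_j=O(\sqrt m)\|\mathbf w_j\|$ and $\mathbf z_j=O(m)\|\mathbf w_j\|$ in both variants. By (4.1), column $j$ of $W-QR$ is then $O(m^{5/2}\bar u)\|\mathbf w_j\|$.

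Without any such hypothesis, the bound fails in the model. Take $\Theta=I_3$ and $W=[\mathbf e_1,\;\mathbf e_1+\gamma\mathbf e_2,\;\mathbf e_2+\mathbf e_3]$ with $\gamma>0$. Commit a relative error $\bar u$ in $\mathbf q_1(1)$ and in the product $\mathbf q_1(1)\mathbf y_2$. Then $\mathbf v_2=\beta\mathbf e_1+\gamma\mathbf e_2$ with $\beta=\bar u^2(2+\bar u)$. One more such error, in the product $\mathbf q_2(1)\mathbf y_3(2)=\beta/\gamma$, leaves a residual of norm at least $\bar u\beta/\gamma$. This is unbounded as $\gamma\to0$.

## 5 Conclusion

The sketched projection in RGS-L2 supplies a well conditioned basis, and the stability of the second step follows from one triangular relation for each variant. Under (A1)–(A3) and numerical nonsingularity, the loss of orthogonality is $O(nm\bar u)$, for $\epsilon<1$ with MGS and for $\epsilon<1/\sqrt2$ with CGS. We have not settled the CGS variant for $1/\sqrt2\le\epsilon<0.99$. The failure at $\epsilon=0.99$ concerns the standard rounding model and a specially chosen embedding; we do not claim that it occurs for typical random sketches in IEEE arithmetic.
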